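# Model Selection for Nonstochastic Bandits with Tree-Structured Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model selection for nonstochastic bandits whose rounds are linked by a tree that grows online, such as the nearest-neighbor tree of the contexts. A benchmark of complexity $m$ cuts the tree into $m$ pieces and follows one expert on each. With $K$ actions and horizon $T$, existing algorithms attain the optimal regret $\tilde O(\sqrt{mKT})$ only if $m$ is known or the tree is a path. We attain it for every tree and all $m$ simultaneously, with high probability, against an oblivious adversary. More generally, given $M$ candidate trees and a parameter $\kappa\ge1$, our algorithm has regret $\tilde O\big((\kappa+\sqrt m+\min\{m,M\}/\kappa)\sqrt{KT}\big)$ for all $m$. We prove that this trade-off is optimal up to polylog factors for long horizons. In particular, the price of not knowing $m$ is a factor of $\tilde\Theta(M^{1/4})$. The algorithm grows a random pool of local experts geometrically and uses their weights to certify that the growth has been paid for.

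## I. INTRODUCTION

For nonstochastic bandits with expert advice, the Exp4 algorithm has regret $O(\sqrt{KT\ln|\Pi|})$ against a finite class $\Pi$ of policies [1]. The right class is seldom known beforehand. Foster, Krishnamurthy, and Luo [2] asked whether one algorithm can attain this bound for every member of a nested sequence $\Pi_1\subset\Pi_2\subset\cdots$. Marinov and Zimmert [3] showed that it cannot for arbitrary classes. Against an oblivious adversary, however, their counterexample uses unstructured policies. It leaves the question open for classes built from a notion of similarity between contexts.

A general model of similarity was proposed in [4]. Each round points to an earlier round that resembles it, so the rounds form a tree. The complexity $m$ of a policy is the number of pieces into which it cuts this tree. The model includes nearest-neighbor rules, prunings of decision trees of any depth, and switching action sequences. The best known guarantee is
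$$\tilde O\big((\kappa+m/\kappa)\sqrt{KT}\big),$$
where $\kappa$ must be chosen in advance [3], [4]. A learner tuned for simple policies thus has a vacuous guarantee once $m\ge\sqrt{T/K}$. In applications there may also be several candidate trees, one for each metric or embedding under consideration.

Our main question is: What does it cost not to know which tree is relevant or how finely it should be cut?

*Our Contributions:* We answer this question up to polylog factors. For $M$ trees and any $\kappa\ge1$, we give a polynomial-time algorithm whose regret is, with high probability and for all $m$,
$$\tilde O\big(\Psi(m)\sqrt{KT}\big),\qquad \Psi(m)\triangleq\kappa+\sqrt m+\frac{\min\{m,M\}}{\kappa}.$$
For one tree and $\kappa=1$, this is $\tilde O(\sqrt{mKT})$, so the question of [2] has a positive answer. We prove a matching lower bound when $T$ is at least $mK$ and at least a constant multiple of $K\min\{m,M\}^4$. As $M$ grows, the optimal trade-off moves from free model selection to the trade-off found in [3].

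Our growing pool resembles the approach of Meng, Sarkar, and Dahleh [5] to infinitely many experts. They run a subroutine on a finite pool that grows geometrically over epochs, and they steer the pool using comparisons certified by the subroutine's weights. In our setting, the pool is a random sample of local experts, and the weights certify improvement over a baseline. An epoch ends when the certified improvement covers the cost of a pool twice as large.

*Related Work:* With full information, one can compete with all prunings of a tree without knowing their size [6], [7]. Bandit algorithms for hierarchies, graphs, and disjoint specialists [8]–[10] reach the square-root rate by tuning to the complexity of the benchmark.

The closest result is due to Zhang [11], who obtains expected switching regret $\tilde O(\sqrt{mKT})$ for unknown $m$ against an oblivious adversary. This is the case of a single path. That algorithm doubles the rate of a main learner when local subroutines have improved on it sufficiently. Our phases follow the same principle, and we claim no novelty for it. The additional problems here are that pieces interleave in time, that a growing tree has no ready analogue of dyadic intervals, and that $M$ trees must share one exploration budget. Obliviousness is necessary even for a path [3].

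We also borrow several tools. Our subroutine combines specialists [12], the capped weights of [10], implicit exploration [13], and a bonus in the spirit of Exp4.P [14]. Repeated improvement of a baseline is reminiscent of conservative policy iteration [15] and of the bootstrapping in [16]. Our tree decomposition uses depth-first linearization [17] and the reweighting method of [18]. Lower bounds that trade regret to one benchmark against regret to others appear in [3], [19].

*Outline:* Section II defines the problem. Section III presents the subroutine. Section IV builds the meta-algorithm and applies it to trees. Section V proves the lower bound, and Section VI concludes. The lemmas are proved in the appendix.

## II. PROBLEM FORMULATION

Let $[n]\triangleq\{1,\dots,n\}$. There are $K\ge2$ actions, $N$ experts, $M$ trees, and a known horizon $T\ge2$. In round $t$, the learner sees the advice $\xi^i(t)$ of each expert $i$, which is a probability vector over actions. If $t\ge2$, it also sees the *parent* $\pi_o(t)\in[t-1]$ of round $t$ in each tree $o\in[M]$. It then draws an action $a(t)$ and observes only the entry $r_{a(t)}(t)$ of the reward vector $r(t)\in[0,1]^K$. The adversary is *oblivious*: rewards, advice, and parents are fixed before play.

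A *labeling* $f:[T]\to[N]$ selects an expert for each round. Its complexity is
$$\Phi(f)\triangleq1+\min_{o\in[M]}\big|\{t\ge2: f(t)\ne f(\pi_o(t))\}\big|.$$
The learner aims to control, for all $m$ at once,
$$\mathrm{Regret}_m\triangleq\max_{\Phi(f)\le m}\sum_{t=1}^T\langle\xi^{f(t)}(t),r(t)\rangle-\sum_{t=1}^T r_{a(t)}(t).$$

The choice $\pi(t)=t-1$ gives switching regret. For contexts in a decision tree, let $\pi(t)$ be an earlier round that shares the deepest node with round $t$. A pruning with $m$ leaves then has complexity at most $m$, because only the first round in a leaf can disagree with its parent.

Fix an error rate $\delta\in(0,1]$ and let
$$\Lambda\triangleq\lceil C_0\ln(KMNT/\delta)\rceil,\qquad H\triangleq8\Lambda,$$
where $C_0$ is a sufficiently large absolute constant. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\Lambda$. An event is *negligible* if its probability is at most $(\Lambda KMNT)^Ce^{-\Lambda}$ for an absolute constant $C$ that does not depend on $C_0$. This is at most $\delta$ when $C_0$ is large enough.

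We use a standard fact. Suppose that $X_t\in[0,U]$ is adapted and has conditional mean $\bar X_t$. Then each of
$$\sum_tX_t\le2\sum_t\bar X_t+U\Lambda,\qquad \sum_tX_t\ge\frac12\sum_t\bar X_t-U\Lambda \tag{1}$$
fails with probability at most $e^{-\Lambda}$. This follows from Markov's inequality, since the conditional mean of $e^{\pm X_t/U}$ is at most $\exp((e^{\pm1}-1)\bar X_t/U)$.

## III. CERTIFYING IMPROVEMENT OVER A BASELINE

We begin with a simpler problem of at most $n$ rounds, in which the learner is also given a *baseline* distribution $b(t)$ over actions. If it draws its actions from $p(t)$, its *gain* is
$$G\triangleq\sum_t\langle p(t)-b(t),r(t)\rangle.$$

### A. The Algorithm

An instance of Exp4.C (Algorithm 1), where "C" stands for certificate, manages a set of *specialists*. These are experts that are awake only in some of the rounds in which the instance is called. The instance keeps the total weight of its awake specialists at most one. Its *score* records how much rescaling this has required.

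Several instances can share a round. Each called instance $c$ proposes a deviation $d^c(t)$, and the action is drawn from
$$p(t)=b(t)+\frac1{2H}\sum_c d^c(t). \tag{2}$$

> **Algorithm 1: Exp4.C**
>
> **Input:** rate $\rho\in(0,1/4]$.
>
> Set the score to $0$ and $w_h\gets e^{-\Lambda}$ for every specialist $h$. When called in round $t$ with a finite awake set $E$:
>
> 1. Let $\mu(t)\gets\rho^{-1}\ln\max\{1,\sum_{h\in E}w_h\}$, and add $\mu(t)$ to the score.
> 2. Let $q_h\gets w_he^{-\rho\mu(t)}$ for $h\in E$. Propose $d(t)\gets\sum_{h\in E}q_h(\xi^h(t)-b(t))$.
> 3. After action $a$ is drawn from $p(t)$, let $\ell\gets1-r_a(t)$. For $h\in E$, set
> $$\hat g_h(t)\gets\frac{b_a(t)\ell}{p_a(t)}-\frac{\xi^h_a(t)\ell}{p_a(t)+\rho}+2\rho,\qquad w_h\gets q_he^{\rho\hat g_h(t)}.$$

### B. Properties

Scores are nonnegative and never decrease. Lemma 1 shows that a specialist who beats the baseline by a sufficient margin forces the score up. Lemma 2 shows that the total score is backed by actual gain, up to a cost proportional to the *workload*
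$$V\triangleq\sum_t\ \sum_{c\text{ called in round }t}\rho_c.$$
Let $Z$ be the sum of the final scores of all instances. Let $W_0$ be the sum of $e^{-\Lambda}/\rho_c$ over all pairs of an instance $c$ and a specialist that is ever awake in $c$.

**Assumption 1.** At most $H$ instances are called in each round. The called instances and their awake sets are determined before the action is drawn from (2).

**Lemma 1.** *Under Assumption 1, fix an instance of rate $\rho$ and one of its specialists $h$. With probability at least $1-e^{-\Lambda}$, for every $t_1$,*
$$\sum_{t\le t_1:\ h\text{ awake}}\langle\xi^h(t)-b(t),r(t)\rangle\le\sum_{t\le t_1:\ h\text{ awake}}\mu(t)+\frac{3\Lambda}{\rho}.$$

**Lemma 2.** *Under Assumption 1, with probability at least $1-2e^{-\Lambda}$,*
$$Z\le2HG+9HKV+W_0+2H\sqrt{2n\Lambda}+4H\Lambda.$$

## IV. SELECTION AMONG PIECEWISE EXPERTS

We first replace the trees by $M$ *region systems*. A system is a countable set of regions, at most $\Lambda$ of which are *active* in any round. The active regions are fixed in advance and revealed at the start of each round.

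A *piecewise expert* of size $k$ is a set $S$ of $k$ regions from one system, exactly one of which is active in each round, together with an expert $i_j$ for each $j\in S$. It follows $i_j$ when $j$ is active. Section IV-C reduces trees to this setting.

### A. Growing the Pool

A region with a small advantage over the baseline can be exploited only at a high rate. Using high rates everywhere is too costly. Growing Pool Search (GPS, Algorithm 2) therefore assigns high rates to a random sample of regions. Each system has its own sampling density.

> **Algorithm 2: Growing Pool Search (GPS)**
>
> **Input:** horizon $n$, parameter $\kappa\ge1$.
>
> Let $P\gets1440\Lambda^3Kn$. Start a phase of rate $\eta_0\triangleq\kappa/\sqrt{Kn}$.
>
> *To start a phase of rate $\eta$:* Discard all instances. If $\eta>1/4$, follow the baseline in all remaining rounds. Otherwise, create a *global* instance of rate $\eta$. It has a specialist $(j,i)$ for every region $j$ of every system and every $i\in[N]$, which is awake and follows expert $i$ when $j$ is active. In each system, start an epoch of density $\eta/M$.
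>
> *To start an epoch of density $\theta$ in a system:* Discard the system's scouts. For each of its regions $j$ and each $\rho\in\{\eta,2\eta,4\eta,\dots\}$ with $\rho\le1/4$, create the *scout* $(j,\rho)$ independently with probability $\theta/(2\rho)$. This is an instance of rate $\rho$ whose specialists are the $N$ experts, all awake whenever it is called. It is *due* in the first $\lfloor\eta n/\rho\rfloor$ rounds of the epoch in which $j$ is active.
>
> *In each round:*
>
> 1. Call the global instance and the due scouts, and play according to (2). If more than $H-1$ scouts are due, call only the first $H-1$ in a fixed order.
> 2. If the scores of all instances created in this phase, including discarded ones, sum to at least $P\eta$, start a phase of rate $2\eta$.
> 3. Otherwise, in each system whose current epoch has density $\theta$ and whose current scouts have total score at least $P\theta$, start an epoch of density $2\theta$.

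Within a phase, the epochs replaced in Step 3 have total score less than $P\eta$, so their densities sum to less than $\eta$. Consequently,
$$\text{every density is at most }2\eta,\quad\text{and the densities of all epochs of the phase sum to at most }3\eta. \tag{3}$$
In particular, the sampling probabilities are valid. The algorithm tosses each coin when it is first needed. The analysis treats all coins of an epoch as tossed at its start.

For intuition, ignore logarithms and suppose that $k$ regions each have advantage $a$. About $k\theta a$ of them receive a scout of rate $1/a$, and these scouts score about $k\theta a^2$ in total. The threshold is about $Kn\theta$, so the density cancels in the comparison. The pool therefore grows whenever the total advantage $ka$ exceeds $\sqrt{kKn}$ and the sample is nonempty. The latter condition holds once $ka$ exceeds $M/\eta$.

**Proposition 1.** *Let $n\le4T$. Run GPS on at most $n$ rounds whose rewards, advice, active regions, and baseline are fixed in advance. Fix a piecewise expert of size at most $k$ with advice $\xi^*(t)$, and let $A\triangleq\sum_t\langle\xi^*(t)-b(t),r(t)\rangle$. Outside a negligible event,*
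$$A\le128\Lambda\,G+O\big(\Lambda^5\Psi(k)\sqrt{Kn}\big).$$

*Proof.* We ignore regions that are never active, so we may assume $k\le n$. There are at most $\Lambda$ phases. Each has at most $\Lambda$ rates and at most $\Lambda$ epochs per system. A possible pair of an instance and a specialist is identified by a phase, an epoch number, a region, a rate, and an expert. Hence Lemma 2 and all applications of Lemma 1 hold outside a negligible event. Moreover,
$$W_0\le n(M\Lambda+H)N\sqrt{Kn}\,e^{-\Lambda}\le1.$$

*Step 1: The pool is small.* Fix a phase of rate $\eta$ and a round $t$. Count the scouts created in the phase whose region is active in round $t$. By (3), the conditional means of the corresponding coins sum to at most
$$\sum_{\text{epochs}}\Lambda\sum_\rho\frac{\theta}{2\rho}\le3\Lambda.$$
By (1), outside a negligible event the count is at most $7\Lambda\le H-1$ for every phase and round. Thus all due scouts are called.

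Let $n_j$ be the number of rounds in which $j$ is active, so $\sum_jn_j\le\Lambda n$ within each system. Scout $(j,\rho)$ contributes at most $\min\{\rho n_j,\eta n\}$ to the workload. Weight its coin by this quantity. By (3), the conditional means of the weighted coins sum to at most $\frac32\Lambda^2\eta n$. Applying (1) with $U=\eta n$ and adding the global instance, we find that the workload of the phase is at most
$$(3\Lambda^2+\Lambda+1)\eta n\le5\Lambda^2\eta n$$
outside a negligible event.

*Step 2: Growth is paid for.* Let $\bar\eta$ be the rate of the last phase. The rates of all phases sum to at most $2\bar\eta$, so Step 1 gives $9HKV\le P\bar\eta/2$. The completed phases give $Z\ge P(\bar\eta-\eta_0)$. Lemma 2 now yields
$$P\bar\eta\le4HG+2P\eta_0+O(\Lambda^2\sqrt n). \tag{4}$$

*Step 3: Little advantage is missed in an epoch.* Let $S$ be the region set of the piecewise expert. For a set $\mathcal E$ of rounds and $j\in S$, let $n_j(\mathcal E)$ count the rounds of $\mathcal E$ in which $j$ is active. Let $A_j(\mathcal E)$ be the contribution of those rounds to $A$.

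Consider an epoch of density $\theta$ in the system containing $S$, within a phase of rate $\eta\le1/4$. Let $t_0$ be its first round. For an interval $\mathcal E=[t_0,t_1]$, define
$$a_j(\mathcal E)\triangleq\min\big\{\max\{A_j(\mathcal E),0\},\,6\Lambda/\eta\big\}.$$
Regions with $a_j<48\Lambda$ contribute at most $48\Lambda k$ to $\sum_{j\in S}a_j$. For every other region, let $\rho_j$ be the smallest element of $\{\eta,2\eta,\dots\}$ with $\rho_ja_j\ge6\Lambda$. Then
$$6\Lambda\le\rho_ja_j<12\Lambda,\qquad\rho_j<1/4.$$
If $n_j(\mathcal E)>\eta n/\rho_j$, then $a_j<12\Lambda n_j(\mathcal E)/(\eta n)$. Since the regions of $S$ are disjoint, such regions contribute at most $12\Lambda/\eta$. Let $S_\rho$ be the set of remaining regions with $\rho_j=\rho$.

Condition on the history before the coins of the epoch are tossed. For each fixed $t_1$, the set $S_\rho$ is then deterministic. This is where we use that the rewards and the baseline are fixed in advance. Let $X_\rho$ be the number of $j\in S_\rho$ for which scout $(j,\rho)$ is created. By (1), outside a negligible event,
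$$X_\rho\ge\frac{|S_\rho|\theta}{4\rho}-\Lambda \tag{5}$$
for all epochs of this system, all $t_1$, and all $\rho$.

Now let $\mathcal E$ be the epoch without its last round. The total score of its scouts during $\mathcal E$ is less than $P\theta$. A scout counted by $X_\rho$ is called in every round of $\mathcal E$ in which its region is active. By Lemma 1, it scores at least $a_j-3\Lambda/\rho\ge3\Lambda/\rho$. Thus $X_\rho\le P\theta\rho/(3\Lambda)$, and (5) gives
$$\frac{|S_\rho|}{\rho}\le\min\left\{\frac k\rho,\ \frac{4P\rho}{3\Lambda}+\frac{4\Lambda}\theta\right\}\le\sqrt{\frac{4kP}{3\Lambda}}+\frac{4\Lambda M}{\eta}.$$
The set $S_\rho$ contributes at most $12\Lambda|S_\rho|/\rho$. Summing over rates and using $k\le\sqrt{kKn}$, we obtain
$$\sum_{j\in S}a_j(\mathcal E)=O\big(\Lambda^3(\sqrt{kKn}+M/\eta)\big). \tag{6}$$

*Step 4: Summing over phases.* Let $\mathcal P$ be a phase of rate $\eta\le1/4$ without its last round. The global instance scores less than $P\eta$ during $\mathcal P$. Since the regions of $S$ are disjoint, Lemma 1 gives
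$$\sum_{j\in S}\max\{A_j(\mathcal P)-3\Lambda/\eta,\,0\}\le P\eta. \tag{7}$$
If $k\le M$, we use the consequence $\sum_jA_j(\mathcal P)\le P\eta+3\Lambda k/\eta$.

Suppose that $k>M$. By (7), regions with $A_j(\mathcal P)\ge6\Lambda/\eta$ contribute at most $2P\eta$. For any other region, $A_j(\mathcal P)$ is at most the sum of $a_j(\mathcal E)$ over the epochs of its system in this phase, plus the number of these epochs in whose last round $j$ is active. This is immediate if some $a_j(\mathcal E)$ equals $6\Lambda/\eta$, and it follows from additivity otherwise. We then apply (6) to at most $\Lambda$ epochs.

In both cases, the phase contributes at most
$$2P\eta+O\big(\Lambda^4(\sqrt{kKn}+\min\{k,M\}/\eta_0)\big)$$
to $A$. A phase with $\eta>1/4$ contributes at most $n\le P\eta$. Therefore,
$$A\le4P\bar\eta+O\big(\Lambda^5\Psi(k)\sqrt{Kn}\big).$$
Substituting (4) and $P\eta_0=1440\Lambda^3\kappa\sqrt{Kn}$ completes the proof. ∎

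### B. From Improvement to Regret

GPS recovers a fraction $\alpha\triangleq1/(128\Lambda)$ of the regret of its baseline. Cascade (Algorithm 3) chains copies of GPS so that each supplies the baseline of the next. Each copy learns only from its own randomly assigned rounds, which keeps its baseline independent of its coins. Early copies have poor baselines and receive few rounds.

> **Algorithm 3: Cascade**
>
> **Input:** $T$, $\delta$, $\kappa\ge1$.
>
> Let $L\gets1+\lceil4\alpha^{-1}\ln T\rceil$, and let $\gamma$ be the distribution on $[L]$ with $\gamma_s\propto(1+\alpha/2)^s$. *Stage* $s$ is a copy of GPS with horizon $n_s\gets\lceil2\gamma_sT+\Lambda\rceil$ and private randomness. In each round $t$:
>
> 1. Let $p^0(t)$ be uniform. For $s=1,\dots,L$, compute the distribution $p^s(t)$ that stage $s$ would use with baseline $p^{s-1}(t)$, without changing its state. If the stage has already played $n_s$ rounds, let $p^s(t)\gets p^{s-1}(t)$.
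> 2. Draw $\sigma_t\sim\gamma$ independently. Stage $\sigma_t$ plays the round using $p^{\sigma_t}(t)$, and only this stage is updated.

**Theorem 1.** *With probability at least $1-\delta$, simultaneously for all $k$, the regret of Cascade to every piecewise expert of size at most $k$ is $O(\Lambda^6\Psi(k)\sqrt{KT})$.*

*Proof.* We may assume $T\ge\Lambda^3$, since the bound is trivial otherwise. Then $n_s\le4T$. A best piecewise expert of size at most $k$ is determined before play, and only $k\le T$ matters. It therefore suffices to prove the bound for one fixed piecewise expert outside a negligible event.

Let $v_s(t)\triangleq\langle\xi^*(t)-p^s(t),r(t)\rangle\in[-1,1]$, and define
$$A_s\triangleq\sum_{t:\sigma_t=s}v_{s-1}(t),\qquad R_s\triangleq\sum_{t:\sigma_t=s}v_s(t),\qquad Q_s\triangleq\gamma_s\sum_{t=1}^Tv_s(t).$$
Here $\gamma_0\triangleq\gamma_1/(1+\alpha/2)$. The choice of $L$ gives $\gamma_1\le1/T$, so $Q_0\le1$.

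By (1), each stage $s$ is selected at most $n_s$ times outside a negligible event. Condition on all $\sigma_t$ and on the private randomness of stages $1,\dots,s-1$. The rounds and the baseline of stage $s$ are then fixed, and its gain is $A_s-R_s$. Proposition 1 gives
$$R_s\le(1-\alpha)A_s+O\big(\Lambda^4\Psi(k)\sqrt{Kn_s}\big). \tag{8}$$

We now remove the conditioning. For $s'\in\{s-1,s\}$, the value $v_{s'}(t)$ is determined before $\sigma_t$ is drawn. Hence
$$Y_t\triangleq(\mathbf 1\{\sigma_t=s\}-\gamma_s)v_{s'}(t)$$
is a martingale difference with $|Y_t|\le1$ and conditional variance at most $\gamma_s$. For $|x|\le1$, the conditional mean of $e^{xY_t}$ is at most $e^{x^2\gamma_s}$. Taking $x=\pm\sqrt{\Lambda/n_s}$ shows that, outside a negligible event,
$$A_s\le(1+\alpha/2)Q_{s-1}+2\sqrt{\Lambda n_s},\qquad Q_s\le R_s+2\sqrt{\Lambda n_s}.$$
Together with (8), this gives
$$\max\{R_s,Q_s\}\le(1-\alpha/2)\max\{Q_{s-1},0\}+E_s,$$
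where $E_s\triangleq C\Lambda^4\Psi(k)\sqrt{Kn_s}$ for an absolute constant $C\ge1$. Since $E_s$ is nondecreasing and at least one, induction yields $\max\{R_s,Q_s\}\le2E_s/\alpha$.

We have $L=O(\Lambda^2)$ and $\sum_sn_s=O(T)$. By the Cauchy–Schwarz inequality, $\sum_s\sqrt{n_s}=O(\Lambda\sqrt T)$. Thus
$$\sum_sR_s=O\big(\Lambda^6\Psi(k)\sqrt{KT}\big).$$
By the Azuma–Hoeffding inequality, the realized regret exceeds $\sum_sR_s$ by at most $\sqrt{T\Lambda}$ outside a negligible event. ∎

### C. Tree-Structured Experts

The subtrees of a tree do not form a region system, because a round can have up to $T$ ancestors. We also cannot balance the tree beforehand, since its shape is unknown. Lemma 3 builds a suitable system online. Applying it to each tree and then using Theorem 1 gives Theorem 2, because $\Psi(90\Lambda^3m)\le90\Lambda^3\Psi(m)$. Corollary 1 follows from $\min\{m,M\}\le\sqrt{mM}$.

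**Lemma 3.** *A deterministic polynomial-time online rule converts any tree into a region system with the following property. Every labeling that disagrees with the parent in at most $m-1$ rounds is a piecewise expert of size at most $90\Lambda^3m$.*

**Theorem 2.** *For every $\kappa\ge1$, with probability at least $1-\delta$, Cascade run on the systems of Lemma 3 satisfies, for all $m$,*
$$\mathrm{Regret}_m\le O\left(\Lambda^9\Big(\kappa+\sqrt m+\frac{\min\{m,M\}}\kappa\Big)\sqrt{KT}\right).$$

**Corollary 1.** *With $\kappa=M^{1/4}$, the bound is $\tilde O(M^{1/4}\sqrt{mKT})$ for all $m$. For a single tree, it is $\tilde O(\sqrt{mKT})$.*

## V. LOWER BOUND

Taking $\delta=1/T$ turns Theorem 2 into a bound on expected regret. We now show that its trade-off cannot be improved, even when $N=K$ and expert $i$ always recommends action $i$.

Since $\mathrm{Regret}_m\ge\mathrm{Regret}_1$, only the last two terms of $\Psi$ require proof. The construction uses unrelated trees, so that a small set of exploration rounds can examine closely only a few pieces of a typical tree. Corollary 2 is the case $m=M$.

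**Theorem 3.** *There is an absolute constant $C$ for which the following holds. Let $\kappa\ge1$, $u\triangleq\min\{m,M\}$, and $T\ge\max\{mK,CKu^4\}$. If a learner satisfies $\mathbb E[\mathrm{Regret}_1]\le\kappa\sqrt{KT}$ against every oblivious adversary, then some oblivious adversary forces*
$$\mathbb E[\mathrm{Regret}_m]\ge\frac1C\left(\sqrt m+\frac{u}{\kappa\ln^2T}\right)\sqrt{KT}.$$

**Corollary 2.** *Let $\kappa\ge1$ and $T\ge CKM^4$. A learner that guarantees $\mathbb E[\mathrm{Regret}_m]\le\kappa\sqrt{mKT}$ for all $m$ must have $\kappa=\Omega(M^{1/4}/\ln T)$.*

*Proof of Theorem 3.* For every horizon $T'\ge K$, there is a reward distribution that forces expected regret at least $\sqrt{KT'}/20$ to the best action [1, Theorem 5.1]. Using it independently on $m$ blocks of a path gives $\Omega(\sqrt{mKT})$.

Let $\tau\triangleq\lceil3\log_2T\rceil$ and $C_1\triangleq16000\cdot81^2$. If $u<C_1\kappa^2\tau^2$, then $u/(\kappa\tau^2)=O(\sqrt m)$ and we are done. Otherwise, set
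$$\Delta\triangleq\frac1{2\tau},\qquad n\triangleq\big\lceil80\tau\kappa\sqrt{T/K}\big\rceil.$$
Our assumptions imply
$$u\ge16000,\qquad u^2\le n\le T^{5/8},\qquad16000n^2\le uT. \tag{9}$$

*Step 1: The trees.* We claim that there are $u$ partitions of $\{2,\dots,T\}$, each into $n$ cells, with two properties:

- (a) Every cell has at least $T/(4n)$ rounds.
- (b) For every set of at most $n$ rounds, fewer than $n$ cells, counted over all partitions, contain $\tau$ or more of its members.

Assign rounds to cells uniformly and independently. There are $un\le T$ cells. By the Chernoff bound, (a) fails with probability at most $T\exp(-T^{3/8}/16)<1/2$, provided that $C$ is large.

For (b), fix a set of $n$ rounds and $n$ cells. A union bound over the choice of $\tau$ members for each cell shows that all these cells contain $\tau$ members with probability at most $(\binom n\tau n^{-\tau})^n\le(\tau!)^{-n}$. Hence (b) fails with probability at most $(T^2/\tau!)^n<1/2$. This proves the claim.

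Each partition defines a tree. The first round of a cell has parent $1$ and is the parent of the other rounds of that cell. The remaining $M-u$ trees are arbitrary.

*Step 2: A reference environment.* Under $\mathbb P_0$, action $1$ always pays $1/2+\Delta/2$, and all other rewards are independent fair coins. Each play of another action costs $\Delta/2$ in expectation. By the hypothesis on the learner, some action $a^*\ne1$ is played at most
$$\frac{2\kappa\sqrt{KT}}{\Delta(K-1)}\le\frac n{10}$$
times in expectation.

Call a cell *heavy* if it contains at least $\tau$ of the first $n$ plays of $a^*$. By (b), some partition has at most $n/u$ heavy cells in expectation. Fix this partition. Let $F$ be the event that $a^*$ is played fewer than $n$ times and that at most $10n/u$ of its cells are heavy. Markov's inequality gives $\mathbb P_0(F)\ge0.8$.

*Step 3: Hiding good cells.* Declare each cell of the fixed partition *special* independently with probability $\phi\triangleq u/(1000n)$. Under $\mathbb P_1$, the coins of action $a^*$ have mean $1/2+\Delta$ on special cells, and all other rewards are as before. Define an auxiliary law $\mathbb P'$ in which this bias applies only to plays that are among both the first $n$ plays of $a^*$ overall and the first $\tau$ in their cell.

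Under $\mathbb P'$, the likelihood of a history factorizes over cells. Each cell has likelihood ratio at most $(1+2\Delta)^\tau\le e$. Its posterior probability of being special is therefore always at most $3\phi$. Thus at most $n$ observations are biased given the past, each by at most $3\phi\Delta$. By the chain rule and (9), the relative entropy of the history under $\mathbb P'$ with respect to $\mathbb P_0$ is at most
$$4n(3\phi\Delta)^2\le9u^2/(10^6n)\le10^{-5}.$$
Pinsker's inequality gives $\mathbb P'(F)\ge0.79$.

Given a history in $F$, some heavy cell is special with probability at most $(10n/u)\cdot3\phi=0.03$. On the event that $F$ holds and no heavy cell is special, the laws $\mathbb P'$ and $\mathbb P_1$ agree. Hence $\mathbb P_1(F)\ge3/4$.

*Step 4: The regret.* By Chebyshev's inequality and (9), the number of special cells lies in $[u/2000,3u/2000]$ with probability at least $3/4$. So there is a fixed set of special cells, with size in this range, for which $F$ has probability at least $1/2$.

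Consider the labeling that uses $a^*$ on these cells and action $1$ elsewhere. It has complexity at most $m$ and selects the highest mean in every round. By (a) and (9), there are at least $uT/(8000n)\ge2n$ special rounds. On $F$, the learner fails to play $a^*$ in at least half of them, and each such round costs at least $\Delta/2$ in mean reward. Its expected regret is therefore at least
$$\frac12\cdot\frac{\Delta}{2}\cdot\frac{uT}{16000n}=\Omega\left(\frac{u\sqrt{KT}}{\kappa\tau^2}\right).$$
Some fixed realization of the rewards attains this bound. ∎

## VI. DISCUSSION

We have shown that, against an oblivious adversary, model selection over the pieces of any one tree is free up to polylog factors. With $M$ trees and a long horizon, its price is $\tilde\Theta(M^{1/4})$, and Theorems 2 and 3 determine the whole trade-off.

We have not optimized the power of $\Lambda$, so the dependence on $\ln N$ is worse than that of a tuned Exp4. The lower bound leaves open the regime in which $T$ is below a constant multiple of $K\min\{m,M\}^4$. It would also be interesting to find the optimal trade-off for benchmarks that combine pieces from different trees.

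## APPENDIX

We suppress the round index where it is clear. Under Assumption 1, the vector $p$ in (2) is a probability vector with
$$p_a\ge b_a/2,\qquad\sum_c\sum_hq^c_h\xi^h_a\le2Hp_a. \tag{10}$$
If $p_a=0$, then the baseline and all awake specialists give action $a$ probability zero, so we may ignore it. For the drawn action $a$, write
$$x\triangleq\frac{b_a\ell}{p_a}\in[0,2],\qquad y_h\triangleq\frac{\xi^h_a\ell}{p_a+\rho},\qquad\tilde y_h\triangleq\frac{\xi^h_a\ell}{p_a}.$$
Then $\hat g_h=x-y_h+2\rho$, $\rho y_h\le1$, and
$$\rho y_h^2\le\tilde y_h-y_h\le\frac{\rho\xi_a^h}{p_a(p_a+\rho)}. \tag{11}$$
We use $e^v\le1+v+v^2$ for $v\le1$, and we write $\mathbb E_t$ for expectation over the action in round $t$.

*Proof of Lemma 1.* Let $g_h\triangleq\langle\xi^h-b,r\rangle=\mathbb E_t[x-\tilde y_h]$. We have $(y_h-x)^2\le y_h^2+x^2$ and $\mathbb E_t[x^2]\le2$. By (11),
$$\mathbb E_t\big[e^{\rho(y_h-x)}\big]\le1+\rho\,\mathbb E_t[\tilde y_h-x]+2\rho^2\le e^{-\rho g_h+2\rho^2}.$$
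Thus $\exp(\rho\sum(g_h-\hat g_h))$ is a supermartingale, where sums range over the rounds so far in which $h$ was awake. By Ville's inequality, with probability at least $1-e^{-\Lambda}$ we have $\sum g_h\le\sum\hat g_h+\Lambda/\rho$ at all times.

Since $q_h\le1$ and $\rho\hat g_h\le1$, the weight always satisfies
$$1\ge\ln w_h=-\Lambda+\rho\sum(\hat g_h-\mu).$$
Combining the two inequalities proves the lemma. ∎

*Proof of Lemma 2.* Consider the total weight of the specialists that are ever awake in one instance. Rescaling lowers it by $e^{\rho\mu}-1\ge\rho\mu$. The update raises it by at most $\rho\sum_hq_h(\hat g_h+\rho\hat g_h^2)$. The total remains nonnegative. Dividing by $\rho$ and summing over instances gives
$$Z\le W_0+\sum_t\sum_c\sum_hq^c_h(\hat g_h+\rho_c\hat g_h^2).$$
Since $\hat g_h^2\le25/4+y_h^2$, inequality (11) implies
$$\hat g_h+\rho\hat g_h^2\le x-\tilde y_h+\frac{2\rho\xi^h_a}{p_a(p_a+\rho)}+9\rho.$$
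Using (2), we obtain $Z\le W_0+2H\sum_tz_t+2\sum_t\beta_t+9V$, where
$$z_t\triangleq\frac{(b_a-p_a)\ell}{p_a},\qquad\beta_t\triangleq\sum_c\frac{\rho_c\sum_hq_h^c\xi^h_a}{p_a(p_a+\rho_c)}.$$

We have $z_t\in[-1,1]$ and $\mathbb E_t[z_t]=\langle p-b,r\rangle$. By the Azuma–Hoeffding inequality, $\sum_tz_t\le G+\sqrt{2n\Lambda}$ with probability at least $1-e^{-\Lambda}$.

By (10), $\beta_t\in[0,2H]$ and $\mathbb E_t[\beta_t]\le2HK\sum_c\rho_c$. By (1), $\sum_t\beta_t\le4HKV+2H\Lambda$ with probability at least $1-e^{-\Lambda}$. The lemma follows because $9\le HK$. ∎

*Proof of Lemma 3.*

*Step 1: Positions.* Give round $1$ the position $x_1=1/2$. For $t\ge2$, let $x_t^+$ be the smallest existing position greater than $x_{\pi(t)}$, or $1$ if there is none. Place $x_t$ midway between $x_{\pi(t)}$ and $x_t^+$.

Fix $v\ge2$. No round before $v$ has its position in $[x_v,x_v^+)$. A round after $v$ lands in this interval if and only if its parent lies in it. By induction, the descendants of $v$, including $v$, are exactly the rounds with positions in $[x_v,x_v^+)$.

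*Step 2: The regions.* Let $\epsilon\triangleq1/(4\Lambda)$. Every position carries a *mass*, initially one. Every region has an open interval and a height $l$, and it accepts at most $2^l$ rounds. The root has interval $(0,1)$ and height $\lceil\log_2T\rceil\le\Lambda-1$.

When a region of positive height is created, cut its interval at the mass quantiles of the existing positions inside it. This gives at most $4\Lambda$ open *slabs*, each holding at most a fraction $\epsilon$ of the mass in the interval. If there are no such positions, the interval is a single slab.

Round $t$ enters the root. From a region of height $l\ge1$, it passes to the live child whose interval is the slab containing $x_t$. If there is no such child, one of height $l-1$ is created, using only the positions before round $t$. The regions on this chain are the active ones, so at most $\Lambda$ are active.

The position $x_t$ is then added. Every region that is now full is retired together with its live descendants, with descendants retired first. All remaining regions are retired in the same order after round $T$. When a region is retired, the masses of all positions in its interval are multiplied by $1+\epsilon$.

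A slab receives a new child only after its previous child has accepted $2^{l-1}$ rounds. Within a region of height $l$, this can happen at most once. Thus at most one slab has two children, none has three, and the region has at most $5\Lambda$ children.

*Step 3: Masses stay small.* Consider a region of height $l$ whose interval has mass $W$ at creation and which accepts $\nu$ rounds. We claim that the mass in its interval just after its retirement is at most
$$F_lW+3^{l+1}\nu,\qquad F_l\triangleq(1+\epsilon)^{2l+1}\le e^{1/2}<2.$$
This is clear for $l=0$. While a region is live, the mass in its interval changes only through its own rounds and the retirement of its descendants. Apply the induction hypothesis once to each slab with one child, and twice to the slab with two children, if there is one. That slab has initial mass at most $\epsilon W$. The final mass is therefore at most
$$(1+\epsilon)\big[F_{l-1}W+F_{l-1}(F_{l-1}-1)\epsilon W+F_{l-1}3^l\nu\big]\le F_lW+3^{l+1}\nu,$$
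which proves the claim.

The root has $W=0$, so the total final mass is at most $3^\Lambda T\le6^\Lambda$. Hence the mass of any one position is multiplied at most
$$\frac{\Lambda\ln6}{\ln(1+\epsilon)}\le9\Lambda^2$$
times.

*Step 4: Representing a labeling.* Call $v\ge2$ a *cut round* if $f(v)\ne f(\pi(v))$. For each cut round $v$, mark $x_v$, and also mark $x_v^+$ unless it equals $1$. A region is *clean* if, when it is retired, its interval contains no marked position that has already arrived. By Step 3, at most $18(m-1)\Lambda^2$ regions are not clean.

Let $t$ and $t'$ be rounds of a clean region, and let $v$ be a cut round. If $v>\max\{t,t'\}$, neither round descends from $v$. Otherwise, neither $x_v$ nor $x_v^+$ lies in the interval of the region. By Step 1, either both rounds descend from $v$ or neither does. Thus $t$ and $t'$ descend from the same cut rounds, and so $f(t)=f(t')$.

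For each round, select the first region on its chain that is clean or has height zero. All rounds of a selected region make the same selection, so the selected regions partition $[T]$. The labeling is constant on each of them, since a region of height zero has one round. Each selected region is the root or a child of a region that is not clean. Their number is at most
$$1+5\Lambda\cdot18(m-1)\Lambda^2\le90\Lambda^3m.\qquad∎$$
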